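# Strictly compactly Lipschitzian mappings: logarithmic regularity and the limits of the multiplier rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai, Luc and Théra proved a multiplier rule for strictly compactly Lipschitzian equality constraints under a linear error bound. For an infinite-dimensional Asplund domain and an infinite-dimensional separable range, we show that an error bound with gauge $\rho$ suffices if and only if $\limsup_{t\downarrow0}\rho(t)/t>0$. We also construct a strictly compactly Lipschitzian mapping from any infinite-dimensional Banach space onto any infinite-dimensional separable one which is metrically regular up to the factor $\log(1/t)(\log\log(1/t))^2$, and for which the rule fails for every $\epsilon\ge0$. No power of the logarithm below the first works for all pairs of spaces.

*Mathematics Subject Classification.* 49J52, 49J53, 46B80, 90C48.

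*Key words and phrases.* Strictly compactly Lipschitzian mapping, metric regularity, error bound, limiting Fréchet $\epsilon$-subdifferential, Lagrange multiplier.

## 1. Preliminaries

Ngai, Luc and Théra [13] call a mapping $H:X\to Y$ between Banach spaces *strictly compactly Lipschitzian* (SCL) at $\bar x$ if the quotients $(H(u_n)-H(v_n))/\|u_n-v_n\|$ have a norm convergent subsequence whenever $u_n,v_n\to\bar x$ and $u_n\ne v_n$. They apply this notion to constrained optimization, in particular to the problem
$$\min f(x)\quad\text{s.t.}\quad H(x)=0.\tag{P}$$
Suppose that the spaces are Asplund, $f$ is Lipschitzian, $H$ is SCL, and
$$\|H(x)\|\ge\rho\big(d(x,H^{-1}(0))\big)\quad\text{for }x\text{ near }\bar x\tag{1.1}$$
with a linear gauge $\rho(t)=ct$, $c>0$. By [13, Theorem 4.6], an $\epsilon\|\cdot\|$-solution $\bar x$ then satisfies
$$0\in\lambda\hat\partial_\epsilon f(\bar x)+\hat\partial(y^*H)(\bar x)\quad\text{for some }(\lambda,y^*)\neq(0,0),\ \lambda\ge0,\ y^*\in Y^*.\tag{1.2}$$

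As a sufficient condition for (1.1), the authors of [13] point to metric regularity. However, an SCL mapping into an infinite-dimensional space is never metrically regular (see below). They also give an example in which (1.2) fails, but it satisfies (1.1) for no positive gauge and works only for $\epsilon=0$. This leaves two questions. How close to metric regularity can an SCL mapping come? Which gauges yield multipliers?

We prove the following.

1. If $X$ is infinite-dimensional and $Y$ is separable, there is a mapping $H:X\to Y$, SCL at every point, such that
$$d(x,H^{-1}(y))\le C\,\omega(\|y-H(x)\|)\quad\text{for all }x\in X,\ y\in Y.\tag{1.3}$$
Here $\omega(t)=t\,\ell(t)\log^2\ell(t)$, $\ell(t)=\log(16+1/t)$ and $\omega(0)=0$ (Theorem 3.4).
2. Thus the rate $t\log^\alpha(1/t)$, $t\downarrow 0$, is attainable for all these pairs when $\alpha>1$. For each $\alpha<1$ it is unattainable for some pair of separable Asplund spaces (Theorem 3.5).
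3. If $Y$ is also infinite-dimensional, $H$ can be chosen so that, for every $\epsilon\ge0$, (1.2) fails for some convex Lipschitzian objective (Theorem 4.2).
4. If moreover $X$ is Asplund, a gauge $\rho$ in (1.1) guarantees (1.2) exactly when $\limsup_{t\downarrow0}\rho(t)/t>0$ (Corollary 4.3).

The closest earlier constructions come from the nonlinear geometry of Banach spaces. Bates [2] mapped every infinite-dimensional Banach space onto every separable one by a smooth Lipschitzian mapping. His theorem gives surjectivity, but no openness at every point. Johnson, Lindenstrauss, Preiss and Schechtman [9] obtained Lipschitzian, metrically regular surjections from separable spaces containing $\ell_1$. Those domains are not Asplund, and the mappings cannot be SCL when the range is infinite-dimensional. Obstructions to such surjections were found in [3], [10] and [4], and our lower bound is a local version of the argument of the last two papers. On the optimization side, SCL mappings are studied further in [12]. The recent rules of Mao and Ye [11] assume directional metric subregularity, which is still a linear estimate.

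Section 2 contains the main construction, carried out on a sequence space. Section 3 transfers it to arbitrary domains and proves the lower bound. Section 4 treats the multiplier rule. We first fix notation and state the known results that we use.

All spaces are real. We write $B_X$ for the closed unit ball, $t_+=\max\{t,0\}$ and $\chi(t)=\min\{1,t_+\}$. The letter $C$ denotes constants that may change from line to line. The unit vectors of a sequence space are denoted by $e_n$. Lipschitz constants on $c_0$ always refer to the supremum norm, while $\|\cdot\|_1$ is the $\ell_1$-norm. A mapping $F$ is *flat at* $0$ if $F(0)=0$ and its Lipschitz constant on $rB_X$ tends to $0$ with $r$.

The set $\partial^F_\epsilon f(x)$ consists of the $x^*\in X^*$ such that
$$\liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge-\epsilon .$$
For continuous $f$, the set $\hat\partial_\epsilon f(\bar x)$ consists of the weak\* limits of sequences $x_n^*\in\partial^F_\epsilon f(x_n)$ with $x_n\to\bar x$, and $\hat\partial=\hat\partial_0$. A feasible point $\bar x$ is a *local $\epsilon\|\cdot\|$-solution* of (P) if $f(x)\ge f(\bar x)-\epsilon\|x-\bar x\|$ for all feasible $x$ near $\bar x$.

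Sums of SCL mappings are SCL, and so is $Q\circ F$ when $Q$ is SCL and $F$ is locally Lipschitzian. If $H$ is SCL at $\bar x$, it is Lipschitzian near $\bar x$, and by [13, Proposition 3.2] there is a compact set $\mathcal K\subset Y$ with
$$d\Big(\frac{H(u)-H(v)}{\|u-v\|},\mathcal K\Big)\to0\quad\text{as }u,v\to\bar x,\ u\ne v.\tag{1.4}$$
If also $H(\bar x+CtB_X)\supset H(\bar x)+tB_Y$ for small $t$, then (1.4) gives $B_Y\subset[0,C]\mathcal K$. Hence metric regularity forces $\dim Y<\infty$.

For locally Lipschitzian functions on an Asplund space we use three rules from [12, Chapters 2 and 3].

- **(A1)** If $x_k\to\bar x$, $\epsilon_k\to0$ and $0\in\partial^F_{\epsilon_k}g(x_k)$, then $0\in\hat\partial g(\bar x)$.
- **(A2)** $\hat\partial(g_1+g_2)(\bar x)\subset\hat\partial g_1(\bar x)+\hat\partial g_2(\bar x)$.
- **(A3)** Each element of $\hat\partial(\max_{i\le m}g_i)(\bar x)$ lies in $\hat\partial g(\bar x)$ for some convex combination $g$ of the $g_i$.

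We also use four results on sequences. Call a finite set $F\subset\mathbb N=\{1,2,\dots\}$ *admissible* if $|F|\le\min F$.

- **(B1)** (Josefson–Nissenzweig; see [7].) The dual of an infinite-dimensional Banach space contains a normalized weak\* null sequence.
- **(B2)** (Rosenthal; see [7].) A bounded sequence has a subsequence that is weakly Cauchy or equivalent to the basis of $\ell_1$.
- **(B3)** (Brunel–Sucheston [6]; see [1].) A normalized weakly null sequence has a subsequence $(v_n)$ for which there is a norm $|\cdot|_s$ on finitely supported scalar sequences with the following properties. It is unchanged when the coordinates are moved in an order preserving way, and does not increase when coordinates are deleted. Moreover $\frac12|a|_s\le\|\sum a_nv_n\|\le2|a|_s$ whenever $a$ is supported in an admissible set.
- **(B4)** (Odell [14].) A normalized weakly null sequence has a subsequence $(v_n)$ such that $\|\sum_{n\in F}a_nv_n\|\le3\|\sum_na_nv_n\|$ for all admissible $F$ and all finitely supported $a$.

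## 2. A Lipschitzian mapping with a lifting property

In this section $W$ is a nonzero separable Banach space, $B=B_W$, and $(b_n)_{n\ge1}$ is dense in $B$. Every tail of this sequence is then dense.

We first build a device that copies an input $p\in B$ into a register $\xi\in c_0$ as a time parameter $s$ advances. Its essential property is that, from *every* state, the output can be kept exactly constant by moving $\xi$ at bounded speed in the $\ell_1$-norm. The next lemma copies one digit of $p$. Disjointly supported weights labelled by a dense sequence are familiar from constructions such as [2].

**Lemma 2.1** *Let $0<\theta\le1$. There are mappings $G:[0,2]\times c_0\times B\to2B$, $A:c_0\to B$ and $R:c_0\times B\to B$, with Lipschitz constants bounded independently of $\theta$, such that:*

*(i) $G(0,\xi,p)=p$ and $G(2,\xi,p)=A(\xi)+\frac14R(\xi,p)$;*

*(ii) $R(\xi,\cdot)$ has Lipschitz constant at most $4(1+\theta)$;*

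*(iii) for all $\xi,p$ and $0\le s\le s'\le2$ there is $\xi'$ with $\|\xi'-\xi\|_1\le7(s'-s)$ and $G(s',\xi',p)=G(s,\xi,p)$.*

*Proof.* Write $\xi=(\xi_n)_{n\ge0}$. For $n\ge1$ and $s\in[0,1]$ put $T_n(\xi)=\sup_{m>n}\xi_m\ge0$ and
$$g_n(s,\xi,p)=1+\theta-(6s-\xi_n)_+-T_n(\xi)-4\|p-b_n\|,\qquad g=\chi\big(\sup_{n\ge1}g_n\big).$$
The function $g$ is Lipschitzian and nonincreasing in $s$. Also
$$\limsup_n g_n(s,\xi,p)=1+\theta-6s,\tag{2.1}$$
so $g(0,\xi,p)=1$. Define
$$a(\xi)=\sum_{n\ge1}\chi\big(\min\{\xi_n-3,\,3-T_n(\xi)\}\big)\,b_n,\qquad R(\xi,p)=4g(1,\xi,p)\,(p-a(\xi)).$$
At most one term of the sum is nonzero. Hence $a$ maps into $B$ and has Lipschitz constant at most $2$.

The inequality $g_n(1,\xi,p)>0$ requires $\xi_n>4$ and $T_n(\xi)<2$. For fixed $\xi$, at most one index has these two properties. If none does, then $R(\xi,\cdot)=0$. If $n$ does, then $a(\xi)=b_n$ and
$$R(\xi,p)=4\varphi(v)v,\qquad v=p-b_n,\qquad\varphi(v)=\chi(\kappa-4\|v\|),$$
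where $\kappa\le1+\theta$ depends only on $\xi$. In particular $\|R\|\le4\|v\|(2-4\|v\|)_+\le1$. Let $\|u\|\le\|v\|$. If $\varphi(u)=0$, then $\varphi(v)=0$. Otherwise $\varphi(v)\le\varphi(u)\le\kappa-4\|u\|$, and so
$$\|\varphi(v)v-\varphi(u)u\|\le\varphi(v)\|v-u\|+4\|u\|\,\|v-u\|\le\kappa\|v-u\|.$$
This proves (ii).

Put $c(\xi)=d(\xi_0,2\mathbb Z)\in[0,1]$ and $A(\xi)=c(\xi)a(\xi)$. For $s\in[1,2]$, let $\nu(s,\xi,p)$ be the point nearest to $g(1,\xi,p)$ in the closed interval with centre $c(\xi)$ and radius $2-s$. Then $\nu$ is Lipschitzian with values in $[0,1]$. It equals $g(1,\xi,p)$ at $s=1$ and $c(\xi)$ at $s=2$. Set
$$G(s,\xi,p)=\begin{cases}g(s,\xi,p)\,p,&0\le s\le1,\\ \nu(s,\xi,p)\,a(\xi)+\frac14R(\xi,p),&1\le s\le2.\end{cases}$$
The formulas agree at $s=1$. Assertion (i) and the uniform Lipschitz bounds follow.

It suffices to prove (iii) separately on $[0,1]$ and on $[1,2]$. Let $\Delta=s'-s>0$.

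On $[0,1]$, put $\gamma=g(s,\xi,p)$, so that $g(s',\xi,p)\le\gamma$. If $\gamma=0$, take $\xi'=\xi$. If $\gamma>0$, we claim that
$$g_n(s',\xi+7\Delta e_n,p)\ge\gamma\quad\text{for some }n\geq 1.$$
Any $n$ with $g_n(s,\xi,p)\ge\gamma$ will do. If there is none, then $\sup_ng_n(s,\xi,p)$ equals $\gamma$ and is not attained. By (2.1), $\gamma=1+\theta-6s$, and since $\gamma\le1$ we have $s>0$. Therefore
$$\limsup_ng_n(s',\xi+7\Delta e_n,p)=1+\theta-(6s-\Delta)_+>\gamma,$$
which proves the claim. The intermediate value theorem now gives $t\in[0,7\Delta]$ with $g(s',\xi+te_n,p)=\gamma$.

On $[1,2]$, change only $\xi_0$, so as to move $c(\xi)$ towards $\nu=\nu(s,\xi,p)$ by $\min\{\Delta,|\nu-c(\xi)|\}$. This costs at most $\Delta$ and does not affect $g$, $a$ or $R$. If $g(1,\xi,p)$ lay in the old interval, it lies in the new one. If it did not, the endpoint nearest to it stays in place. In both cases $\nu$, and hence $G$, is unchanged. △

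Copying the digits one after another gives the device.

**Proposition 2.2** *There are Lipschitzian mappings $M:\mathbb R\times c_0\times B\to B$ and $M_\infty:c_0\to B$ such that:*

*(i) $M(s,\xi,p)=p$ for $s\le0$, and $M(s,\xi,p)=M_\infty(\xi)$ for $s\ge1$;*

*(ii) for all $\xi,p$ and $s\le s'$ there is $\xi'$ with*
$$M(s',\xi',p)=M(s,\xi,p),\qquad\|\xi'-\xi\|_1\le14\,\operatorname{length}\big([s,s']\cap[0,1]\big).$$

*Proof.* Split the coordinates into infinitely many infinite sets and write $\xi=(\xi^j)_{j\ge1}$ with $\xi^j\in c_0$. Let $G_j,A_j,R_j$ come from Lemma 2.1 with $\theta=2^{-j}$. Put $p_0=p$, $p_j=R_j(2^j\xi^j,p_{j-1})$ and $s_j=1-2^{-j}$. For $s_{j-1}\le s\le s_j$ define
$$\tilde M(s,\xi,p)=\sum_{1\le i<j}4^{1-i}A_i(2^i\xi^i)+4^{1-j}G_j\big(2^{j+1}(s-s_{j-1}),\,2^j\xi^j,\,p_{j-1}\big).$$
Set $\tilde M=p$ for $s\le0$ and $\tilde M=\sum_{i\geq1}4^{1-i}A_i(2^i\xi^i)$ for $s\ge1$. By Lemma 2.1(i) the formulas agree at each $s_j$. Since $\|G_j\|\le 2$, the mapping is also continuous in $s$ at $s=1$.

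Let $L_j$ be the Lipschitz constant of $(\xi,p)\mapsto4^{-j}p_j$. Lemma 2.1(ii) gives
$$L_j\le(1+2^{-j})L_{j-1}+C2^{-j},$$
so $\sup_jL_j<\infty$. Thus $\tilde M$ is Lipschitzian in $(\xi,p)$, uniformly in $s$. Its Lipschitz constant in $s$ on $[s_{j-1},s_j]$ is at most $C2^{-j}$. Hence $\tilde M$ is Lipschitzian.

If $s,s'\in[s_{j-1},s_j]$, Lemma 2.1(iii) keeps $\tilde M$ constant by a change of $\xi^j$ alone, which does not affect $p_{j-1}$. The $\ell_1$-norm of this change is at most $2^{-j}\cdot7\cdot2^{j+1}(s'-s)=14(s'-s)$. For general $s,s'$, make these changes on successive intervals. They are summable in $\ell_1$, so by continuity we may pass to the limit at time $1$. No change is needed outside $[0,1]$.

Finally, let $M$ be $\tilde M$ followed by the radial retraction onto $B$, which is Lipschitzian. △

Let $E$ be the space of sequences $z=(z_k)_{k\ge0}$ with $z_k\in c_0$ and $\|z\|=\sum_k\|z_k\|_\infty<\infty$. We call $z_k$ the $k$th *level* of $z$.

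We now place a row of the above devices on each level. A displacement will be written on a fine level and then handed to coarser and coarser levels without changing the total. The scheme resembles the logarithmic method for dynamic data structures [5].

**Theorem 2.3** *There is a mapping $\Phi:E\to W$, Lipschitzian on bounded sets and with $\Phi(0)=0$, that has the following property. For all $z\in E$, $u\in W$ and integers $N\ge0$, there is $h\in E$ such that $h_k=0$ for $k>N+1$, $\|h_k\|_1\le16\|u\|$ for all $k$, and*
$$\|\Phi(z+h)-\Phi(z)-u\|\le24\cdot2^{-N}.$$

*Proof. Construction.* Split the coordinates of $z_k$ into a scalar $\tau_k$, the *clock*, and *registers* $\xi_{k,i}\in c_0$, $i\in\mathbb Z$. On level $0$ reserve one more scalar $\lambda$. Put
$$s_{k,i}=2^k\tau_k-i,\qquad w^k_{ij}=\big(1-|\tfrac12s_{k+1,j}-s_{k,i}-3|\big)_+ .$$
Then $\sum_iw^k_{ij}=1$ and $\sum_jw^k_{ij}=2$. Moreover,
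$$w^k_{ij}>0\ \Longrightarrow\ 2s_{k,i}+4<s_{k+1,j}<2s_{k,i}+8.\tag{2.2}$$
The *input* and the *content* of the cell $(k,i)$ are the following points of $B$:
$$p_{k,i}=\tfrac12\sum_jw^k_{ij}M_\infty(2^{k+1}\xi_{k+1,j}),\qquad c_{k,i}=M(s_{k,i},2^k\xi_{k,i},p_{k,i}).$$
Define the coefficients
$$\gamma_{0,i}=\chi(s_{0,i}+1)-\chi(s_{0,i}+1-|\lambda|),\qquad\gamma_{k+1,j}=\chi(s_{k+1,j}+1)-\sum_iw^k_{ij}\chi(s_{k,i}+1),$$
and set
$$\Phi_k(z)=2^{-k}\sum_i\gamma_{k,i}c_{k,i},\qquad\Phi(z)=\sum_{k\ge0}\big(\Phi_k(z)-\Phi_k(0)\big).$$

We have $|\gamma_{k,i}|\le1$. The coefficient $\gamma_{0,i}$ vanishes unless $-1<s_{0,i}<|\lambda|$. For $k\ge1$, (2.2) shows that $\gamma_{k,i}$ vanishes unless $-1<s_{k,i}<8$. So at most nine terms occur in $\Phi_k$, and
$$\|\Phi_k\|\le9\cdot2^{-k}\qquad(k\ge1).\tag{2.3}$$
Each product $\gamma_{k,i}c_{k,i}$ is a Lipschitzian function of the variables $2^kz_l$, $|l-k|\le1$, with an absolute constant. Hence
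$$\|\Phi_k(z)-\Phi_k(z')\|\le C\sum_{|l-k|\le1}\|z_l-z_l'\|_\infty\qquad(k\ge1).$$
It follows that $\sum_{k\ge1}\Phi_k$ is Lipschitzian on $E$. Since $\Phi_0$ has at most $|\lambda|+2$ nonzero terms, $\Phi$ is Lipschitzian on bounded sets.

*Choice of $h$.* Write $u=\sigma v$ with $\sigma=\|u\|$ and $v\in B$. Primes denote quantities evaluated at $z'=z+h$. Increase $|\lambda|$ and the clocks $\tau_0,\dots,\tau_{N+1}$ by $\sigma$. For $k\le N$ this leaves $w^k_{ij}$ unchanged and gives $s'_{k,i}=s_{k,i}+2^k\sigma$. Make no other change on the levels $k>N$.

Call a cell $(N,i)$ *new* if $s_{N,i}\le-1$ and $s'_{N,i}\ge1$. We choose the registers in the order $k=N,N-1,\dots,0$, so that $p'_{k,i}$ is known when level $k$ is treated. Put $\tilde p=v$ for a new cell and $\tilde p=p'_{k,i}$ for any other cell. Use Proposition 2.2(ii) to choose $\xi'_{k,i}$ with
$$M(s'_{k,i},2^k\xi'_{k,i},\tilde p)=M(s_{k,i},2^k\xi_{k,i},\tilde p).\tag{2.4}$$
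The lengths of $[s_{k,i},s'_{k,i}]\cap[0,1]$, $i\in\mathbb Z$, add up to $2^k\sigma$. Hence $\|h_k\|_1\le14\sigma+2\sigma$. The same estimate shows that registers with $s_{k,i}\ge1$ are not changed.

The contents at $z'$ have three properties.

(a) *New cells have content $v$.* This follows from (2.4) and Proposition 2.2(i).

(b) *If $k\le N$ and $s_{k,i}>-1$, then $c'_{k,i}=c_{k,i}$.* By (2.2), the cells that contribute to $p_{k,i}$ have $s_{k+1,j}>2$. Their registers are unchanged, so $p'_{k,i}=p_{k,i}$ and (2.4) applies.

(c) *If $k<N$, $s_{k,i}<0$ and $s'_{k,i}>-1$, then $c'_{k,i}=\frac12\sum_jw^k_{ij}c'_{k+1,j}$.* Indeed, (2.4) gives $c'_{k,i}=p'_{k,i}$. The contributing cells have $s'_{k+1,j}>2$, so $c'_{k+1,j}=M_\infty(2^{k+1}\xi'_{k+1,j})$.

*The displacement.* For $k\le N$, put
$$d_{k,i}=\chi(s'_{k,i}+1)-\chi(s_{k,i}+1),\qquad D_k=2^{-k}\sum_id_{k,i}c'_{k,i}.$$
The number $d_{k,i}$ is the length of $[s_{k,i},s'_{k,i}]\cap[-1,0]$. It vanishes unless $s_{k,i}<0$ and $s'_{k,i}>-1$, and $\sum_id_{k,i}=2^k\sigma$.

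By (b), we may replace $c_{k,i}$ by $c'_{k,i}$ in the formula for $\Phi_k(z)$. This gives $\Phi_0(z')-\Phi_0(z)=D_0$. For $k<N$ it gives, together with (c),
$$\Phi_{k+1}(z')-\Phi_{k+1}(z)=2^{-k-1}\sum_j\Big(d_{k+1,j}-\sum_iw^k_{ij}d_{k,i}\Big)c'_{k+1,j}=D_{k+1}-D_k.$$
The changes of $\Phi_0,\dots,\Phi_N$ therefore add up to $D_N$.

If $d_{N,i}\ne0$ and the cell is not new, then $s_{N,i}\in(-1,0)$ or $s'_{N,i}\in(-1,1)$. There are at most three such cells, so (a) yields $\|D_N-\sigma v\|\le6\cdot2^{-N}$. By (2.3), the levels $k>N$ contribute at most $18\cdot2^{-N}$. △

## 3. Logarithmic regularity of strictly compactly Lipschitzian mappings

To use Theorem 2.3 on a space $X$, we need an operator $X\to E$ through which $N$ levels can be moved simultaneously at a cost close to $N$. The point of the next lemma is that its two constants have a product of order $N$, whatever the space.

**Lemma 3.1** *Let $X$ be an infinite-dimensional Banach space. There are a normalized weak\* null sequence $(x_n^*)$ in $X^*$, numbers $\phi(N)>0$ and a constant $C$ such that, for every admissible $F$ with $|F|=N$ and every finitely supported $a$,*
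$$\Big\|\sum_{n\in F}a_nx_n^*\Big\|\le C\phi(N)\max_{n\in F}|a_n|,\qquad\sum_{n\in F}|a_n|\le\frac{CN}{\phi(N)}\Big\|\sum_{n\in\mathbb N}a_nx_n^*\Big\|.\tag{3.1}$$

*Proof.* Start with a sequence given by (B1). If a subsequence is equivalent to the basis of $\ell_1$, it satisfies (3.1) with $\phi(N)=N$.

Otherwise, by (B2), we may assume that the sequence is weakly Cauchy. It has no norm convergent subsequence, so we may also assume that it is uniformly separated. Its normalized consecutive differences are then weakly null. Pass to a subsequence $(x_n^*)$ of these differences that satisfies both (B3) and (B4), and put $\phi(N)=|e_1+\dots+e_N|_s$.

Multiplying the coordinates by numbers in $[-1,1]$ increases $|\cdot|_s$ by a factor of at most $2$. This gives the first inequality.

For the second, regard $b=(|a_n|)_{n\in F}$ as a vector in $\mathbb R^N$. A cyclic shift of $b$ is a sum of two vectors of norm at most $|b|_s$. Averaging the $N$ cyclic shifts, we obtain
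$$\frac{\phi(N)}N\sum_{n\in F}|a_n|\le2|b|_s\le8\Big\|\sum_{n\in F}a_nx_n^*\Big\|\le24\Big\|\sum_na_nx_n^*\Big\|.\qquad\triangle$$

The functionals $u_n^*$ in the next statement are spare coordinates, to be used in Section 4.

**Proposition 3.2** *Let $X$ be an infinite-dimensional Banach space. There are bounded linear operators $J:X\to E$ and $V:X\to c_0$, $Vx=(u_n^*(x))_{n\ge0}$ with $\|u_n^*\|=1$, and a constant $C$ such that:*

*(i) $\sup_n|a_n|\le C\|\sum_na_nu_n^*\|$ for all $a\in\ell_1$;*

*(ii) if $h\in E$, $h_k=0$ for $k>N$ and $\|h_k\|_1\le1$ for all $k$, then there is a sequence $(x_i)$ in $X$ with*
$$\|x_i\|\le C(N+1)\log^{3/2}(N+3),\qquad Jx_i\to h,\qquad Vx_i\to0 .$$

*Proof.* Take $(x_n^*)$ from Lemma 3.1. For $j\ge0$, let the $j$th *block* consist of the $2^j$ levels $k$ with $2^j\le k+1<2^{j+1}$. Choose disjoint infinite sets $I_{-1},I_0,I_1,\dots$ in $\mathbb N$ such that $\min I_k\ge2^j$ when $k$ is in block $j$. Any set formed by picking one element from each $I_k$ of one block is then admissible.

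Let $(u_n^*)$ enumerate $(x_n^*)_{n\in I_{-1}}$. Then (i) follows from (3.1) with $N=1$. For $k$ in block $j$, put
$$(Jx)_k=\beta_j\,(x_n^*(x))_{n\in I_k},\qquad\beta_j=\frac{(j+1)^{-3/2}}{\phi(2^j)}.$$
The first inequality in (3.1) gives
$$\sum_{k\in\text{block }j}\|(Jx)_k\|_\infty\le C(j+1)^{-3/2}\|x\|,\tag{3.2}$$
so $J$ is bounded.

Let $h$ be as in (ii). Define $\tilde h\in\ell_1(\mathbb N)$ to be $h_k/\beta_j$ on $I_k$ for $k$ in block $j$, and $0$ elsewhere. Let $U:X\to c_0$ be given by $Ux=(x_n^*(x))_n$. For finitely supported $a$, the second inequality in (3.1) yields
$$\langle a,\tilde h\rangle\le\sum_{2^j\le N+1}\beta_j^{-1}\sum_{k\in\text{block }j}\max_{n\in I_k}|a_n|\le r\|U^*a\|,\qquad r=C\sum_{2^j\le N+1}2^j(j+1)^{3/2}.$$
By density this holds for all $a\in\ell_1$. The separation theorem shows that $\tilde h$ lies in the norm closure of $U(rB_X)$ in $c_0$.

Choose $x_i\in rB_X$ with $Ux_i\to\tilde h$. Then $Vx_i\to0$ and $(Jx_i)_k\to h_k$ for each $k$. By (3.2) and dominated convergence, $Jx_i\to h$ in $E$. Finally, $r\le C(N+1)\log^{3/2}(N+3)$. △

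Compactness will come from an outer mapping. From now on, $W$ is the $\ell_1$-sum of countably many copies of $\ell_1$, with elements $w=(w^m)_{m\ge0}$, and $\mu_m=(\log(m+3))^{-1/2}$.

**Lemma 3.3** *Let $Y$ be a separable Banach space. There is a mapping $Q:W\to Y$ that is nonexpansive, SCL at every point and flat at $0$, with the following property. For all $w\in W$, $m\ge0$, $y\in2^{-m}B_Y$ and $\delta>0$, there is $u\in W$ such that*
$$\|u\|\le3\cdot2^{-m}/\mu_m,\qquad\|Q(w+u)-Q(w)-y\|\le\delta.$$

*Proof.* For $a>0$, let $S_a:\ell_1\to\ell_1$ be the familiar truncation that removes the last $a$ units of mass:
$$S_a(x)_n=\operatorname{sgn}(x_n)\min\{|x_n|,(r_n-a)_+\},\qquad r_n=\sum_{i\ge n}|x_i|.$$
It vanishes when $\|x\|\le a$. When $r_{n+1}\le a\le r_n$, it equals $(x_1,\dots,x_{n-1},\pm(r_n-a),0,\dots)$. In particular $\|x-S_a(x)\|\le a$.

On each finite-dimensional coordinate subspace, $S_a$ is continuous and piecewise affine, with linear parts of norm at most $1$. Hence it is nonexpansive there, and by approximation on all of $\ell_1$. Near any point, $r_n<a$ for some fixed $n$, so $S_a$ locally takes its values in a finite-dimensional coordinate subspace.

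Let $(y_n)$ be dense in $B_Y$, and let $q:\ell_1\to Y$ be the linear operator with $qe_n=y_n$. Put
$$Q(w)=\sum_{m\ge0}\mu_m\,qS_{2^{-m}}(w^m).$$
The sum over $m\ge m_0$ has Lipschitz constant at most $\mu_{m_0}\le1$, which tends to $0$ as $m_0\to\infty$. The sum over $m<m_0$ locally has finite-dimensional range and vanishes near $0$. So $Q$ is nonexpansive and flat at $0$. Every sequence of difference quotients in the definition of SCL is totally bounded, so $Q$ is SCL.

Given $w,m,y,\delta$, choose $n$ with $\|2^{-m}y_n-y\|\le\delta$. The vector $v=S_{2^{-m}}(w^m)+2^{-m}\mu_m^{-1}e_n$ has finite support. Replace $w^m$ by $v+2^{-m}e_l$, with $l$ beyond that support. This moves $w$ by at most $3\cdot2^{-m}/\mu_m$. Since $S_{2^{-m}}(v+2^{-m}e_l)=v$, it adds $2^{-m}y_n$ to $Q(w)$. △

We can now prove the main theorem.

**Theorem 3.4** *Let $X$ be an infinite-dimensional Banach space and $Y$ a separable Banach space. There is a mapping $H_0:X\to Y$ that is Lipschitzian on bounded sets, SCL at every point and flat at $0$, and that satisfies (1.3). More generally, (1.3) holds for $H=H_0+\Theta\circ V$, where $V$ is given by Proposition 3.2 and $\Theta:c_0\to Y$ is any continuous mapping.*

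*Proof.* Put $H_0=Q\circ\Phi\circ J$. Its first three properties follow from those of $Q$, $\Phi$ and $J$.

Suppose that $\|y-H(x)\|\le2^{-m}$ with $m\ge0$. Apply Lemma 3.3 at $w=\Phi(Jx)$ to the vector $y-H(x)$, with $\delta=2^{-m-3}$. Then apply Theorem 2.3 at $z=Jx$ to the resulting $u$, with $N=m+8$. We obtain $h\in E$, supported on the levels $k\le m+9$, such that $\|h_k\|_1\le48\cdot2^{-m}/\mu_m$ and
$$\|Q(\Phi(Jx+h))+\Theta(Vx)-y\|\le2^{-m-3}+24\cdot2^{-m-8}<2^{-m-2}.$$
Apply Proposition 3.2(ii) to a multiple of $h$, and use the continuity of $Q\circ\Phi$ and $\Theta$. This gives $x'\in X$ with
$$\|x'-x\|\le C2^{-m}(m+1)\log^2(m+3),\qquad\|y-H(x')\|\le2^{-m-1}.$$
Iterate, as in the proof of the open mapping theorem. The iterates converge to a point of $H^{-1}(y)$ within distance $C2^{-m}(m+1)\log^2(m+3)$ of $x$.

Let $t=\|y-H(x)\|$. If $0<t\le1$, choosing $m$ with $2^{-m-1}<t\le2^{-m}$ gives (1.3). If $t>1$, divide the segment $[H(x),y]$ into $\lceil t\rceil$ equal parts and apply the case $m=0$ to each in turn. △

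Uniform continuity on all of $X$ cannot be required in general. The mapping would then be a uniform quotient mapping, and a uniform quotient of a Hilbert space is isomorphic to a Hilbert space [3].

The logarithm cannot be avoided either, even locally and without compactness. The proof below localizes the fork argument of Lima and Randrianarivony [10], in the quantitative form of Baudier and Zhang [4].

**Theorem 3.5** *Let $1<p<\infty$ and $\alpha\ge0$. Let $H$ be a Lipschitzian mapping from a neighbourhood of $\bar x\in\ell_p$ into $c_0$. Suppose that*
$$d(x,H^{-1}(y))\le Ct\log^\alpha(1/t),\qquad t=\|y-H(x)\|>0,$$
*for $(x,y)$ near $(\bar x,H(\bar x))$. Then $\alpha\ge1/p$.*

*Proof.* Assume $\bar x=0$, and let $L$ be a Lipschitz constant of $H$. Fix $r,C_1>0$ and $k_0$ such that $d(x,H^{-1}(y))\le C_1k^\alpha3^{-k}$ whenever $\|x\|\le2r$, $k\ge k_0$ and $\|y-H(x)\|\le3^{-k}$. Increasing $k_0$, we may assume that
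$$r_k:=r+\sum_{k_0<l\le k}4C_1l^\alpha3^{-l}\le2r\qquad(k\ge k_0).$$
Let $\Omega_k$ be the supremum of $3^kd(x,H^{-1}(y))$ over $\|x\|\le r_k$ and $\|y-H(x)\|\le3^{-k}$. Then $0<\Omega_k\le C_1k^\alpha$.

Fix such $x$ and $y$. Put $s=3^{-k-1}$ and $v=(y-H(x))/3$, and take $\Omega_{k+1}s<R\le2\Omega_{k+1}s$. Set
$$y_0=H(x)+v,\qquad y_n=H(x)+2v+\tfrac s2e_n .$$
For large $n$, each step of the chain $H(x),y_0,y_n,y$ has length at most $s$. Choose $x_0\in H^{-1}(y_0)$, and then $x_n\in H^{-1}(y_n)$, with $\|x_0-x\|\le R$ and $\|x_n-x_0\|\le R$. These points have norm at most $r_k+2R\le r_{k+1}$, so also $d(x_n,H^{-1}(y))\le R$.

The points $x_n$ are $s/(2L)$-separated. Along a subsequence, $x_n-x_0=u+u_n$ with $u_n\to0$ weakly and $\|u_n\|\to\gamma\ge s/(4L)$. In $\ell_p$ this implies $\|u\|^p+\gamma^p\le R^p$ and
$$\lim_n\|x_n-x\|^p=\|x_0-x+u\|^p+\gamma^p\le(2R)^p-(2^{p-1}-1)\gamma^p.$$
Hence $d(x,H^{-1}(y))\le3R-3cs^pR^{1-p}$, where $c>0$ depends only on $p$ and $L$. Let $R\downarrow\Omega_{k+1}s$ and take the supremum over $x,y$. We get
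$$\Omega_{k+1}-\Omega_k\ge c\,\Omega_{k+1}^{1-p}.$$
So $(\Omega_k)$ increases, and summation gives $\Omega_k^p\ge c(k-k_0)$. Therefore $\alpha\ge1/p$. △

Letting $p\downarrow1$, we see that the infimum of the exponents $\alpha$ attainable for all pairs in Theorem 3.4 is exactly $1$. We do not know whether $\alpha=1$ itself is always attainable. Nor do we determine the best exponent for a fixed pair; for $(\ell_2,c_0)$ it lies between $1/2$ and $1$.

## 4. Application to optimality conditions

In this section a *gauge* is any function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$. We first show that the linear estimate of [13] is needed only along one sequence of distances. The proof applies exact penalization (see Ioffe [8]) inside thin neighbourhoods of the feasible set.

**Theorem 4.1** *Let $X$ be an Asplund space, $Y$ a Banach space and $\epsilon\ge0$. Let $\bar x$ be a local $\epsilon\|\cdot\|$-solution of (P), where $f$ is Lipschitzian near $\bar x$ and $H$ is SCL at $\bar x$. If (1.1) holds with $\limsup_{t\downarrow0}\rho(t)/t>0$, then (1.2) holds with $\lambda=1$.*

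*Proof.* Choose $c>0$ and $t_k\downarrow0$ with $\rho(t_k)\ge2ct_k$. Write $d(x)=d(x,H^{-1}(0))$. By (1.4), there is a finite symmetric set $\Gamma\subset B_{Y^*}$ such that the seminorm $\pi=\max_{y^*\in\Gamma}y^*$ satisfies
$$\pi(H(u)-H(v))\ge\|H(u)-H(v)\|-\tfrac c2\|u-v\|$$
for $u,v$ near $\bar x$.

Let $L>0$ be a Lipschitz constant near $\bar x$ of $g=f-f(\bar x)+\epsilon\|\cdot-\bar x\|$. Comparing $x$ with almost nearest feasible points, we obtain on some closed ball $U$ centred at $\bar x$
$$g(x)\ge-Ld(x),\qquad\pi(H(x))\ge\rho(d(x))-c\,d(x).$$

Put $P=g+\frac{L+1}c\,\pi\circ H$ and $U_k=\{x\in U:d(x)\le t_k\}$. Then $P(\bar x)=0$ and $P\ge-Lt_k$ on $U_k$. Moreover $P(x)\ge t_k$ when $x\in U$ and $d(x)=t_k$.

Ekeland's principle gives a minimizer $x_k$ of $P+L\sqrt{t_k}\,\|\cdot-x_k\|$ on $U_k$, with $P(x_k)\le0$ and $\|x_k-\bar x\|\le\sqrt{t_k}$. The first inequality forces $d(x_k)<t_k$. So for large $k$ the point $x_k$ is interior to $U_k$, and $0\in\partial^F_{L\sqrt{t_k}}P(x_k)$.

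By (A1), $0\in\hat\partial P(\bar x)$. By (A2) and (A3), there is $y^*\in Y^*$ with
$$0\in\hat\partial f(\bar x)+\epsilon B_{X^*}+\hat\partial(y^*H)(\bar x).$$
It remains to note that $\hat\partial f(\bar x)+\epsilon B_{X^*}\subset\hat\partial_\epsilon f(\bar x)$. △

No smaller gauge suffices. Nor does it help to require the almost linear estimate (1.3) at all points and for all right-hand sides.

**Theorem 4.2** *Let $X$ and $Y$ be infinite-dimensional Banach spaces with $Y$ separable, and let $\rho$ be a gauge with $\rho(t)=o(t)$ as $t\downarrow0$. There are mappings $H_1,H_2:X\to Y$, Lipschitzian on bounded sets, SCL at every point and vanishing at $0$, such that:*

*(i) $H_1$ satisfies (1.1) at $\bar x=0$, and $H_2$ satisfies (1.3);*

*(ii) for $H\in\{H_1,H_2\}$ and every $\epsilon\ge0$, there is a convex Lipschitzian $f$ such that $0$ is a global solution of (P) and (1.2) fails at $0$.*

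*Proof.* Take $(u_n^*)$ from Proposition 3.2, and let $(y_n)_{n\geq 1}$ be dense in $B_Y$. The operator
$$Kx=\sum_{n\ge1}2^{-n}u_n^*(x)\,y_n$$
is compact. By Proposition 3.2(i), $K^*$ is injective and
$$2c:=d(u_0^*,K^*Y^*)>0.\tag{4.1}$$
By Baire's theorem there is $e\in Y$ outside $\bigcup_nn\overline{K(B_X)}$. The function $\delta(s)=d(se,K(B_X))$ is convex and continuous, vanishes at $0$, and is positive for $s>0$. It is therefore an increasing homeomorphism of $[0,\infty)$, and
$$\|Kx+se\|\ge\|x\|\,\delta(s/\|x\|)\qquad(x\ne0,\ s\ge0).\tag{4.2}$$

Every nonnegative function $\eta(t)=o(t)$ is, for small $t>0$, strictly smaller than some convex, strictly increasing, Lipschitzian function $\psi$ that is flat at $0$. For example, take
$$\psi(t)=\int_0^t\min\Big\{1,\ s+2\sup_{0<\tau\le2s}\frac{\eta(\tau)}\tau\Big\}\,ds.$$
Let $H_0$ be as in Theorem 3.4, and put $\eta_0(t)=\sup_{\|x\|\le t}\|H_0(x)\|=o(t)$. Choose functions $\psi_1,\psi_2$ of the above kind such that, for small $t>0$,
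$$\psi_1(t)>t\,\delta^{-1}(\rho(t)/t),\qquad\psi_2(ct)>t\,\delta^{-1}(\eta_0(t)/t).$$
Define
$$H_1(x)=Kx+\psi_1(\|x\|)\,e,\qquad H_2(x)=H_0(x)+Kx+\psi_2(|u_0^*(x)|)\,e.$$
Both mappings are Lipschitzian on bounded sets and SCL at every point.

By (4.2), $H_1^{-1}(0)=\{0\}$ and $\|H_1(x)\|\ge\rho(\|x\|)$ near $0$. The mapping $H_2$ has the form $H_0+\Theta\circ V$, so it satisfies (1.3). This proves (i).

If $H_2(x)=0$ and $t=\|x\|>0$ is small, then (4.2) gives
$$t\,\delta\big(\psi_2(|u_0^*(x)|)/t\big)\le\|H_0(x)\|\le\eta_0(t).$$
Hence $\psi_2(|u_0^*(x)|)<\psi_2(ct)$. So for either choice of $H$ there is $r>0$ such that $|u_0^*(x)|\le c\|x\|$ for all feasible $x$ with $\|x\|\le2r$.

Given $\epsilon\ge0$, take $\kappa>\epsilon/c$ and put
$$f(x)=\kappa\big(u_0^*(x)+c\|x\|+2(\|x\|-r)_+\big).$$
Then $f(0)=0$ and $f\ge0$ on the whole feasible set.

Near $0$, the function $f-\kappa u_0^*$ has Lipschitz constant $\kappa c$. Also, $H-K$ is flat at $0$. Consequently
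$$\hat\partial_\epsilon f(0)\subset\kappa u_0^*+(\kappa c+\epsilon)B_{X^*},\qquad\hat\partial(y^*H)(0)\subset\{K^*y^*\}.$$
Suppose that (1.2) holds. If $\lambda=0$, then $K^*y^*=0$ and so $y^*=0$, which is excluded. If $\lambda>0$, then $\|\kappa u_0^*+K^*y^*/\lambda\|\le\kappa c+\epsilon<2\kappa c$, contrary to (4.1). △

**Corollary 4.3** *Let $X$ be an infinite-dimensional Asplund space and $Y$ an infinite-dimensional separable Banach space. For a gauge $\rho$ and any fixed $\epsilon\ge0$, the following are equivalent:*

*(a) $\limsup_{t\downarrow0}\rho(t)/t>0$;*

*(b) (1.2) holds whenever $f:X\to\mathbb R$ is Lipschitzian, $H:X\to Y$ is SCL at every point, and $\bar x$ is a local $\epsilon\|\cdot\|$-solution of (P) at which (1.1) holds.*

*Proof.* Combine Theorem 4.1 with the mapping $H_1$ of Theorem 4.2. △

In particular, the linear error bound in [13, Theorem 4.6] cannot be replaced by Hölder metric regularity, even if that is assumed for all orders below $1$ at once.
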